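\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ax}{\mathbf{a}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf
Non-Flatness at Every Order of Generic Serial Robots with\\ Viscoelastic Joints and Nonparallel Consecutive Axes
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Time derivatives of the inverse dynamics can now be evaluated to any order, and their main application is flatness-based control of robots with elastic joints. When the joints are also damped, the link positions are no longer a flat output. This paper shows that, generically, no other output is flat either, however many derivatives are used. The result holds for the standard reduced model of every fixed-base serial chain with at least two revolute joints, no two consecutive axes parallel, and a linear spring and damper in each joint. For any positive stiffness and damping and any gravity, it covers all inertial parameters outside an algebraic hypersurface. These robots cannot be linearized by regular dynamic feedback. For the planar two-link arm with both joints damped, flatness holds if and only if the second link is balanced. All these robots pass the ruled manifold criterion, and the proofs rest on a new test that is independent of the order of the output.
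\end{abstract}

\section{Introduction}

Higher-order dynamics algorithms are needed in robotics chiefly because compliant robots are controlled through their flatness. A system is flat if its state and input are functions of some output and finitely many of its time derivatives \cite{FLMR}. Feedforward torques and linearizing feedback are then obtained by differentiation alone. For robots with undamped elastic joints the link positions form such an output, both in the reduced model \cite{Spong} and in the model with inertial couplings \cite{DeLucaLucibello}. This has motivated recursive algorithms for the second time derivative of the equations of motion (EOM) \cite{Buondonno,Mueller}, the formulation of arbitrary order by Kumar and M\"uller \cite{KumarMueller}, and its recent extension to floating bases \cite{Ali}.

Real transmissions also dissipate energy. De Luca, Farina and Lucibello \cite{DeLucaFarina} observed that joint viscosity defeats full state linearization. Their static and dynamic controllers linearize the input--output map to the link positions and leave a stable internal dynamics, see also \cite{Handbook}. With derivatives of all orders at hand, one may hope that another output, perhaps of very high order, restores flatness. It does for a single link, and also for a long arm with a single damper (Section~\ref{sec_results}). To our knowledge the question has remained open for arms with all joints damped.

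A negative answer must exclude all orders at once. No a priori bound on the order is known \cite{AvanessoffPomet}, and some flat systems have no flat output that depends only on state and input \cite{Gstoettner}. The standard order-independent tool is the ruled manifold criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}, which goes back to Hilbert \cite{Hilbert} and was extended by Pomet \cite{Pomet}. Every serial robot considered here passes it. For ruled systems with four states and two inputs, Avanessoff and Pomet \cite{AvanessoffPomet} describe the possible parameterizations and bound their order from below, but leave nonexistence as a conjecture.

This paper answers the question for a large class of robots. Consider a fixed-base serial chain with $n$ revolute joints, link angles $q$ and motor angles $\theta$. The reduced model is
\begin{align}
Q&=K(\theta-q)+R(\dot\theta-\dot q),\label{link}\\
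\tau&=J\ddot\theta+Q,\label{motor}
\end{align}
where $Q=M(q)\ddot q+C(q,\dot q)\dot q+g(q)$ is the rigid inverse dynamics and $\tau$ is the motor torque. The stiffness $K$, damping $R$ and motor inertia $J$ are positive diagonal matrices. We put $\Lambda=KR^{-1}=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

\begin{definition}
The robot is \emph{parameterizable} if, for some number of arbitrary functions $y(t)$ and some order $\rho$, there is a smooth formula
\[
(q,\theta)=\phi(t,y,\dot y,\dots,y^{(\rho)})
\]
that satisfies (\ref{link}) identically on an open set of jets of $y$, and for which $(q,\dot q,\dots,q^{(4)})$ has rank $5n$ at one point of this set.
\end{definition}

This is a weak form of Monge parameterization \cite{AvanessoffPomet}. By (\ref{link}) and (\ref{motor}), the quantities $q,\dots,q^{(4)}$ are independent functions of the state, $\tau$ and $\dot\tau$. Hence a robot that is flat on some open set is parameterizable. So is a robot that is linearizable by a regular dynamic feedback \cite{CLM}, endogenous or not. Here regular means that the state and $\tau,\dot\tau,\dots$ remain independent in closed loop. If a robot is not parameterizable, then by Sard's theorem every formula of the above kind produces only a null set of $4$-jets of link motions.

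\begin{theorem}\label{main}
Fix the geometry of a chain with $n\ge2$ in which no two consecutive axes are parallel. Fix any gravity vector and any positive $K,R,J$. There is a nonzero polynomial in the $10n$ inertial parameters of the links such that the robot is not parameterizable whenever this polynomial does not vanish. Such a robot is nowhere flat and nowhere linearizable by regular dynamic feedback.
\end{theorem}

\begin{theorem}\label{planar}
Let $n=2$, with distinct parallel axes, any gravity and any positive $K,R,J$. If the center of mass of link $2$ lies on axis $2$, the robot is flat at generic points. Otherwise it is not parameterizable.
\end{theorem}

In the following, $\D$ or a dot is the total time derivative, $\partial_i=\partial/\partial q_i$, and $e_i$ is the $i$th unit vector of joint space. A prime is the derivative with respect to a variable $s$ introduced below.

Section~\ref{sec_test} derives a test for non-flatness in which the order does not appear. Section~\ref{sec_curve} shows how to evaluate it by analytic continuation. Section~\ref{sec_chain} proves Theorem~\ref{main}. Section~\ref{sec_results} treats examples, including Theorem~\ref{planar}, and discusses what higher-order inverse dynamics can still deliver. Conclusions are drawn in Section~\ref{sec_conclusion}.

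\section{Order-Independent Test for Non-Flatness}\label{sec_test}

\subsection{Rulings of the Link Dynamics}

In terms of $z=M\dot q-R(\theta-q)$, the Lagrange equations (\ref{link}) become
\begin{equation}
\dot z+\Lambda z=F(q,\dot q):=E(q,\dot q)+\Lambda M\dot q-g(q),\label{first}
\end{equation}
with $E_i(q,v)=\tfrac12v^T(\partial_iM)v$. We use repeatedly that
\begin{equation}
\partial_iM_{kl}=0\qquad\text{for } i\le\min(k,l).\label{cyclic}
\end{equation}
In particular $E_1=0$. A \emph{ruling} at $q$ is a vector $v\ne0$ with $E(q,v)=0$. It is \emph{simple} if the map $\xi\mapsto(v^T(\partial_iM)\xi)_{i=2,\dots,n}$ has rank $n-1$.

The ruled manifold criterion asks only for the existence of a ruling, and $e_n$ is always one by (\ref{cyclic}). There may be up to $2^{n-1}$ simple rulings, and a parameterization could use any of them.

\subsection{Coordinates Adapted to a Ruling}

A simple ruling extends to an analytic field $v$ of rulings, unique up to scaling. Choose local coordinates $(p,s)\in\R^{n-1}\times\R$ on joint space with $v=\partial/\partial s$. Since $E(q,v)=0$, we have
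\[
F=A(p,s,\dot p)+\dot s\,B(p,s,\dot p).
\]
Here $B_1=\lambda_1(Mv)_1$, and $B_i=\lambda_i(Mv)_i+(S\dot p)_i$ for $i\ge2$. The square matrix $S(p,s)$, with entries $v^T(\partial_iM)\,\partial q/\partial p_k$, is invertible because $v$ is simple.

Let $\Phi$ be a primitive of $B$ in $s$ that is affine in $\dot p$, with $\Phi_1$ independent of $\dot p$. Write $z-\Phi=(\zeta,w)\in\R\times\R^{n-1}$. Then (\ref{first}) takes the form
\begin{align}
\dot\zeta+\lambda_1\zeta&=H(p,s,\dot p),\label{zeta}\\
\dot w+\Lambda_+w&=U(p,s,\dot p)-N(p,s)\ddot p,\label{weq}
\end{align}
where $\Lambda_+=\mathrm{diag}(\lambda_2,\dots,\lambda_n)$, $N'=S$, and $H$ is affine in $\dot p$. In terms of the momentum form $\varpi=\sum_kM_{1k}\,\mathrm dq_k$, differentiation of $H=A_1-\lambda_1\Phi_1-(\partial\Phi_1/\partial p)\dot p$ gives
\begin{equation}
h:=H'=\lambda_1\,\mathrm d\varpi(v,\dot q)-\lambda_1^2\,\varpi(v)-v(g_1).\label{h}
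\end{equation}
This does not depend on $\dot s$. By (\ref{cyclic}),
\begin{equation}
\mathrm d\varpi(v,e_1)=v(M_{11}).\label{e1}
\end{equation}

Put $\eta=(p,\zeta)$, and write vectors in $\eta$-space as $\xi=(\bar\xi,\xi_\zeta)$. Where $h\neq0$, equation (\ref{zeta}) determines $s$ as a function of $(\eta,\dot\eta)$, and
\[
\partial s/\partial\dot\eta=\ell/h,\qquad
\ell\xi:=\xi_\zeta-(\partial H/\partial\dot p)\,\bar\xi .
\]
For a vector $\beta$ with $d:=\ell\beta\ne0$, define
\begin{equation}
T\xi=h^{-1}S\big(d\,\bar\xi-(\ell\xi)\,\bar\beta\big).\label{T}
\end{equation}
The kernel of $T$ is spanned by $\beta$. Let $T(\eps)$ be the value of $T$ at $(\eta,\dot\eta+\eps\beta)$.

\subsection{The Test}

Consider the linear equation
\begin{equation}
\frac{\mathrm d}{\mathrm d\eps}\big(T(\eps)P(\eps)\big)+T(\eps)\tilde P(\eps)=0\label{test}
\end{equation}
for four constant vectors $\kappa_0,\dots,\kappa_3$, where
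\[
P=\kappa_0+\eps\kappa_1+\eps^2\kappa_2,\qquad \tilde P=\kappa_3+\eps\kappa_2 .
\]
A solution is \emph{trivial} if all four vectors are multiples of $\beta$.

\begin{definition}
A triple $(q,v,\dot q)$ is \emph{rigid} if $v$ is a simple ruling, $h\ne0$, and for every $\beta\in\C^n$ with $d\ne0$ all complex solutions of (\ref{test}) near $\eps=0$ are trivial.
\end{definition}

The definition also makes sense for complex triples. It does not depend on the choice of $p,s,\Phi$. Indeed, another choice changes $\eta$ by a point transformation, with differential $L$ say, and multiplies $S$ and $h$ by a common scalar factor. As a result $T$ is replaced by $TL^{-1}$.

\begin{theorem}\label{criterion}
Let $n\ge2$. Suppose that, for a dense set of real $(q,\dot q)$, the triple $(q,v,\dot q)$ is rigid for every real ruling $v$ at $q$. Then the robot is not parameterizable.
\end{theorem}

The first step of the proof is Hilbert's differentiation with respect to the highest derivative, as in \cite{Sluis,Rouchon,AvanessoffPomet}. The later steps use the next derivative as well.

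\begin{pf}
Suppose that a parameterization exists. Restrict it to an open set of jets on which the rank is $5n$.

\emph{Step 1: the highest derivative.} Let $y_1$ be a component on which $q$ depends. Let $r$ be the highest order of $y_1$ on which $(q,z)$ depends anywhere in this set. Put $X_k=\partial/\partial y_1^{(r-k)}$ for $k=-1,0,1$, with $X_1=0$ if $r=0$. These operators commute, and
\[
[X_{-1},\D]=X_0,\qquad[X_0,\D]=X_1 .
\]
Applying $X_{-1}$ to (\ref{first}) once and twice gives
\[
X_0z=(\partial F/\partial\dot q)X_0q,\qquad E(q,X_0q)=0 .
\]
So $X_0q$ is nonzero on an open set, and is a ruling there. The image of this set under $(q,\dot q)$ is open. We may therefore work near a jet at which $(q,X_0q,\dot q)$ is rigid. In adapted coordinates $X_0p=0$ and $X_0s\ne0$.

Since $X_{-1}\dot p=X_0p=0$, we have $X_{-1}\zeta=0$ and $X_{-1}w=0$. Applying $X_{-1}$ to (\ref{zeta}) gives $X_0\zeta=0$. Thus $X_0\eta=0$. With $\beta:=X_1\eta$ it follows that
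\[
X_0\dot\eta=\beta,\qquad X_0\beta=0,\qquad X_0s=d/h .
\]
In particular $d\ne0$. Set
\[
\kappa_0=\ddot\eta,\quad\kappa_1=X_0\ddot\eta,\quad\kappa_2=X_1\beta,\quad\kappa_3=X_1\dot\eta .
\]
The commutation rules give
\begin{equation}
\D\beta=\kappa_1-\kappa_3,\label{Dbeta}
\end{equation}
together with $X_0\kappa_1=2\kappa_2$, $X_0\kappa_2=0$ and $X_0\kappa_3=\kappa_2$. Hence, if $y_1^{(r)}$ is increased by $\eps$, then $\eta$ and $\beta$ stay fixed, while $\dot\eta$, $\ddot\eta$ and $X_1\dot\eta$ become $\dot\eta+\eps\beta$, $P(\eps)$ and $\tilde P(\eps)$.

\emph{Step 2: a compatibility condition.} Regard $U$ and the map $\mathcal N\xi:=N\bar\xi$ as functions of $(\eta,\dot\eta)$. Let $\nabla_\xi$ be the derivative with respect to $\dot\eta$ in the direction $\xi$. From $N'=S$ and (\ref{T}),
\[
(\nabla_\beta\mathcal N)\xi-(\nabla_\xi\mathcal N)\beta=T\xi .
\]
Applying $X_{-1}$ to (\ref{weq}) gives $X_0w=-\mathcal N\beta$. Next, $X_1w=X_0\dot w-\D X_0w$. By (\ref{weq}) and (\ref{Dbeta}) this is
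\[
X_1w=-T\ddot\eta-\mathcal NX_1\dot\eta+\mathcal L(\eta,\dot\eta)\beta
\]
with an analytic matrix $\mathcal L$. Up to quadratic forms in $\beta$ whose coefficients depend only on $(\eta,\dot\eta)$, we obtain
\begin{align*}
X_0X_1w&\equiv-X_0(T\ddot\eta)-(\nabla_\beta\mathcal N)\kappa_3-\mathcal N\kappa_2,\\
X_1X_0w&\equiv-(\nabla_{\kappa_3}\mathcal N)\beta-\mathcal N\kappa_2 .
\end{align*}
The left sides agree. So $X_0(T\ddot\eta)+TX_1\dot\eta$ is such a quadratic form, $\Gamma(\eta,\dot\eta;\beta)$. By Step 1, for all small $\eps$,
\begin{equation}
\frac{\mathrm d}{\mathrm d\eps}(TP)+T\tilde P=\Gamma(\eta,\dot\eta+\eps\beta;\beta).\label{inhom}
\end{equation}

\emph{Step 3: only one input survives.} Choose $k$ with $\beta_k\ne0$ and put $\hat\beta=\beta/\beta_k$. After rescaling $\eps$, equation (\ref{inhom}) holds with $\hat\beta$ in place of $\beta$ and with the vectors
\[
\kappa_0,\quad \kappa_1/\beta_k,\quad \kappa_2/\beta_k^2,\quad \kappa_3/\beta_k .
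\]
Subtract multiples of $\hat\beta$ from these vectors so that their $k$th components vanish. This does not change (\ref{inhom}).

By rigidity, finitely many Taylor coefficients of (\ref{inhom}) at $\eps=0$ form an injective linear system for the remaining components. Its coefficients and right side are analytic in
\[
\chi=(\eta,\dot\eta,\hat\beta),
\]
which has $3n-1$ free components. The system stays injective near the chosen jet, so the four reduced vectors are functions of $\chi$.

With $u=\ddot\eta_k$, the first reduced vector is $\ddot\eta-u\hat\beta$. By (\ref{Dbeta}), the difference of the second and the fourth is $\D\hat\beta$. Therefore $\dot\chi$ is a function of $\chi$ and the single scalar $u$. As $q$ is a function of $\chi$, the vector $(q,\dots,q^{(4)})$ is a function of $\chi,u,\dot u,\ddot u,u^{(3)}$. Its rank is at most $3n+3<5n$, a contradiction.
\end{pf}

\section{Evaluation of the Test by Analytic Continuation}\label{sec_curve}

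\subsection{Critical Values}

Fix a triple with $v$ simple and $h\ne0$, and let $q=(p,s_0)$. Keep $p,\dot p,\beta$ fixed. Then $S$, $\ell$, $d$ and
\[
f(s):=H(p,s,\dot p)-H(p,s_0,\dot p)
\]
are functions of $s$. Along the line $\dot\eta+\eps\beta$, equation (\ref{zeta}) reads
\[
\eps=f(s)/d(s),
\]
and the value of $h$ on this line is $f'-\eps d'=d\eps'$. In particular $\eps'(s_0)\ne0$. Put
\[
Y=d\bar P-(\ell P)\bar\beta,
\]
and define $\tilde Y$ from $\tilde P$ in the same way. Then (\ref{test}) becomes
\begin{equation}
\Big(\frac{SY}{d\,\eps'}\Big)'+\frac{S\tilde Y}{d}=0 .\label{tests}
\end{equation}
This identity persists under analytic continuation in $s$.

\begin{lemma}\label{critical}
Let $S,\ell,f$ be holomorphic on a domain, with $\det S\not\equiv0$ and the last entry of $\ell$ equal to $1$. Let $\eps=f/d$ be nonconstant, and let (\ref{tests}) hold. Suppose that $\eps$ takes three different finite values at points $s_1$ where
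\begin{enumerate}
\item $\eps'(s_1)=0$ and $d$ has at most a simple zero;
\item $S(s_1)$ is injective on a subspace that contains $\bar\beta,\bar\kappa_0,\bar\kappa_1,\bar\kappa_2$.
\end{enumerate}
Then the solution is trivial.
\end{lemma}

\begin{pf}
At such a point $S\tilde Y/d$ has at most a simple pole. A meromorphic function with a pole has a derivative with a pole of order at least two. So $SY/(d\eps')$ is holomorphic at $s_1$, and $Y$ vanishes there to higher order than $d$. Note that $\bar\xi=0$ and $\ell\xi=0$ together imply $\xi=0$.

If $d(s_1)\ne0$, apply this to $\xi=dP-(\ell P)\beta$ at $s_1$. It gives $P(\eps(s_1))\in\C\beta$.

If $d$ has a simple zero, then $\bar\beta\ne0$ because $d$ is not constant, and $Y(s_1)=0$ gives $\ell P=0$ at $s_1$. Since $\eps'(s_1)=0$, the equation $Y'(s_1)=0$ says that $\xi=d'P-(\ell'P)\beta$ has $\bar\xi=0$. Also $\ell\xi=0$. Again $P(\eps(s_1))\in\C\beta$.

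The polynomial $P$ is quadratic and lies in $\C\beta$ at three values. Thus $\kappa_0,\kappa_1,\kappa_2\in\C\beta$ and $Y\equiv0$. Now (\ref{tests}) gives $\tilde Y\equiv0$, and so $\kappa_3\in\C\beta$.
\end{pf}

\subsection{Integral Curves that Approach a Closed Orbit}

Fix finitely many numbers $\mu_k\in(-2,-1)$, possibly none, and a half-plane $\Pi=\{\mathrm{Re}\,s>s_*\}$ that contains $s_0$. Let $\cR$ be the ring of functions on $\Pi$ of the form
\[
\varphi\big(e^{\ii s},(e^{\mu_ks})_k\big).
\]
Here $\varphi(x,u)$ is a Laurent polynomial in $x$ whose coefficients are holomorphic on the polydisc $|u_k|<e^{\mu_ks_*}$. The \emph{constant term} is the mean of $\varphi(e^{\ii s},0)$ over a period. We need three properties of this ring.

(R1) Derivatives of elements of $\cR$ lie in $\cR$ and have constant term zero. An element with constant term $\alpha$ has a primitive in $\alpha s+\cR$. This follows by termwise integration, since all nonzero exponents have modulus at least $1$.

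(R2) A nonzero element is $e^{\rho s}(c(s)+o(1))$ as $\mathrm{Re}\,s\to\infty$, uniformly on horizontal strips. Here $\rho\le0$, and $c$ is a nonzero trigonometric polynomial. This holds because the real exponents form a discrete set.

(R3) The function $s$ is transcendental over $\cR$. Given a polynomial relation, divide it by the largest factor $e^{\rho s}$ from (R2). Evaluate it at $s+2\pi l$ and let the integer $l$ tend to infinity. All the trigonometric polynomials belonging to this $\rho$ must then vanish, a contradiction.

By (R3), the substitution $s\mapsto s+c$, leaving $\cR$ fixed, is an automorphism of $\cR[s]$ that commutes with differentiation. This standard device of differential Galois theory is used next to produce critical values.

\begin{lemma}\label{drift}
Let $v$ be simple at $q$. Suppose that, along its integral curve, the entries of $S$ and the coefficients of the affine function $\dot p\mapsto h$ belong to $\cR$. Suppose also that
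\begin{enumerate}
\item $h_0:=h|_{\dot p=0}$ has a nonzero constant term;
\item for some fixed direction $\bar\xi$, the function $h_1:=(\partial h/\partial\dot p)\bar\xi$ has constant term zero, and $h_1(s_0)\ne0$.
\end{enumerate}
Then $(q,v,\dot q)$ is rigid for all $\dot q$ in a nonempty open subset of $\C^n$.
\end{lemma}

\begin{pf}
Comparing constant terms shows that $h_0/h_1$ is not constant. Choose $s_1$ with $h_1\det S\ne0$ at which this quotient has nonzero derivative and a value different from its value at $s_0$. Take $\dot p=-(h_0/h_1)(s_1)\bar\xi$. Then $f'=h(p,\cdot,\dot p)$ has a simple zero at $s_1$, does not vanish at $s_0$, and has a constant term $\alpha\ne0$. These properties persist for nearby $\dot p$, with $s_1$ slightly moved.

Fix such a $\dot p$, a vector $\beta$ with $d(s_0)\ne0$, and a solution of (\ref{tests}). By (R1), $f\in\alpha s+\cR$ and the entries of $\ell$ lie in $\C s+\cR$. So
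\[
d=\gamma f+d_*,\qquad\gamma\in\C,\quad d_*\in\cR .
\]
Here $d_*\ne0$, since $\eps$ is not constant.

Apply the automorphism $s\mapsto s+c$. Equation (\ref{tests}) then holds, with the same $S$, $\beta$ and $\kappa_0,\dots,\kappa_3$, for the shifted covector $\ell_c$ and for
\[
f_c=f+\alpha c,\qquad d_c=\gamma f_c+d_* .
\]
The function $\eps_c=f_c/d_c$ is nonconstant, and
\[
\eps_c'=(f'd_*-f_cd_*')/d_c^2 .
\]

If $d_*$ is constant, then $\eps_c'(s_1)=0$ whenever $d_c(s_1)\ne0$. Moreover $\eps_c(s_1)$ is a nonconstant M\"obius function of $c$.

If $d_*$ is not constant, then $f'$ and $d_*'$ are linearly independent, as their constant terms are $\alpha$ and $0$. Hence $d'\not\equiv0$, and $f'/d'$ is nonconstant. At any point $s_2$ with $d_*d_*'d'\det S\ne0$, choose $c$ so that $f_c=f'd_*/d_*'$. At that point
\[
d_c=d_*d'/d_*'\ne0,\qquad\eps_c'=0,\qquad\eps_c=f'/d' .
\]

In both cases the pointwise argument of Lemma~\ref{critical} gives $P(\eps)\in\C\beta$ for infinitely many values of $\eps$. Its last paragraph then shows that the solution is trivial.
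\end{pf}

\section{Serial Chains with Nonparallel Consecutive Axes}\label{sec_chain}

The integral curves of most rulings are not known explicitly. We show that the rulings form $n$ irreducible families, and evaluate the test in each family near a steady rotation.

In this section the geometry, the gravity vector and $\Lambda$ are fixed as in Theorem~\ref{main}. The inertial parameters $I$ range over $\C^{10n}$ and need not be physical. The configuration is a point $(e^{\ii q_k})_k$ of the algebraic torus $(\C^*)^n$.

\subsection{The Variety of Rulings}

Let $\ax_k$ be the unit direction of axis $k$, and put $\omega_l=\sum_{k\le l}v_k\ax_k$. Suppose that a symmetric matrix $\Theta$ is added to the inertia tensor of link $l$. This leaves $g$ unchanged and adds $\ax_i^T\Theta\ax_k$ to $M_{ik}$ for $i,k\le l$. It adds
\begin{equation}
\omega_l^T\Theta\,(\omega_k\times\ax_k)\label{Theta}
\end{equation}
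to $E_k$ for $k\le l$. All vectors are resolved in the frame of link $l$.

For $k\ge i+2$, the product $\ax_i\cdot\ax_k$ is a nonconstant function of $q$. Indeed, by induction $\ax_i$ is generically not parallel to $\ax_{k-1}$, and $\ax_k$ turns about $\ax_{k-1}$ on a nondegenerate cone. Thus any two axes are nonparallel for generic $q$.

Every ruling can be scaled so that, for one index $j$,
\[
v_1=\dots=v_{j-1}=0,\qquad v_j=1 .
\]
For such a vector, $E_i=0$ holds automatically when $i\le j$, by (\ref{cyclic}). For $k>j$, the function $E_k$ depends on $q$ only through $q^+=(q_{j+1},\dots,q_n)$, and on $I$ only through links $k,\dots,n$.

Let $Z_j$ be the variety of all $(I,q,v)$ with $v$ a ruling of this form. Let $Z_j^\circ$ be the part where $\omega_k\times\ax_k\ne0$ for all $k>j$.

\begin{lemma}\label{irreducible}
$Z_j^\circ$ is irreducible of dimension $11n$, and $Z_j\setminus Z_j^\circ$ has smaller dimension.
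\end{lemma}

\begin{pf}
The pairs $(q,v)$ form an irreducible variety of dimension $2n-j$, and the $n-j$ equations $E_k=0$ are linear in $I$. Call $k>j$ exceptional if $\omega_k\times\ax_k=0$. For any other $k$, expression (\ref{Theta}) with $l=k$ is a nonzero function of $\Theta$. The equations with nonexceptional $k$ are therefore triangular and independent. So $Z_j^\circ$ is a vector bundle of total dimension $11n$ over an irreducible base.

It remains to show that a prescribed set of $m\ge1$ exceptional indices has codimension at least $m+1$ among the pairs $(q,v)$. The index $j+1$ is never exceptional. For an exceptional $k$, the equation
\[
\omega_{k-2}\times\ax_k+v_{k-1}\,\ax_{k-1}\times\ax_k=0
\]
determines $v_{k-1}$ from $q$ and the earlier components of $v$. This gives $m$ conditions.

For the least exceptional $k$, the same equation implies $(\omega_{k-2}\times\ax_{k-1})\cdot\ax_k=0$. The first factor equals $\omega_{k-1}\times\ax_{k-1}$, so it is nonzero. It is orthogonal to $\ax_{k-1}$ and independent of $q_{k-1}$. The product is thus a nonzero first harmonic in $q_{k-1}$, which gives one more condition.
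\end{pf}

\subsection{An Attracting Steady Rotation}

If $q^+$ is a critical point of $M_{jj}$, then $e_j$ is a ruling. Its integral curve is the rigid rotation of links $j,\dots,n$ about axis $j$. Put $S^+=(v^T(\partial_iM)e_k)_{i,k>j}$.

\begin{lemma}\label{rotation}
For each $j$ there are a nonempty open set $\Omega$ of real pairs $(I,q)$ and an analytic branch $v(I,q)$ in $Z_j^\circ$ with the following property. For fixed $I$, take $s=q_j$. There are analytic coordinates $u$ for $q^+$, on a complex polydisc centered at a nondegenerate critical point $q^+_*$ of $M_{jj}$, in which the flow of $v$ is
\[
u_k'=\mu_ku_k,\qquad\mu_k\in(-2,-1).
\]
The matrix $S^+$ is invertible on this polydisc. The integral curve through $q$ stays in it for $\mathrm{Re}\,s>s_0-1$.
\end{lemma}

\begin{pf}
For $j=n$ there is nothing to arrange. Otherwise choose a real $q$ with $\ax_j\times\ax_k\ne0$ for all $k>j$. Give each link $k>j$ zero mass, zero first moment and the inertia tensor $\delta^k\Theta_k$. The equations $\delta^{-k}E_k=0$ are polynomial in $\delta$. At $\delta=0$ the $k$th equation is
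\[
\omega_k^T\Theta_k(\omega_k\times\ax_k)=0 .
\]
It involves only $q_l$ and $v_l$ with $l\le k$.

Use a frame of link $k$ with $\ax_k=(0,0,1)$ and $\ax_j=(\sin\vartheta,0,\cos\vartheta)$, and write $\Theta=\Theta_k$. At $v=e_j$, the left side, its derivative in $v_k$ and its derivative in $q_k$ are, respectively,
\begin{gather*}
-\sin\vartheta\,(\Theta_{12}\sin\vartheta+\Theta_{23}\cos\vartheta),\qquad-\Theta_{23}\sin\vartheta,\\
(\Theta_{22}-\Theta_{11})\sin^2\vartheta-\Theta_{13}\sin\vartheta\cos\vartheta .
\end{gather*}
These linear functions of $\Theta$ are independent because $\sin\vartheta\ne0$. Give them the values $0,1,-\mu_k$, with distinct $\mu_k\in(-2,-1)$.

The Jacobians in $v^+=(v_{j+1},\dots,v_n)$ and in $q^+$ are both triangular. So the equations define a vector field $v^+(q^+)$ with an equilibrium whose eigenvalues are the $\mu_k$. For small $\delta\ne0$, and then for all nearby real $I$, the equilibrium $q_*^+$ persists and its eigenvalues remain real, distinct and in $(-2,-1)$. The linearization there is $-\tfrac12(S^+)^{-1}\mathrm{Hess}\,M_{jj}$, so the Hessian is nondegenerate.

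A sum of two or more eigenvalues is less than $-2$, so there are no resonances. Poincar\'e's theorem \cite{Arnold} states that an analytic vector field with nonresonant eigenvalues in an open half-plane bounded by a line through $0$ is analytically linearizable. Here the linearizing map is the limit, as $s\to\infty$, of the flow composed with the inverse linear flow. The convergence is locally uniform in $I$. Taking $\Omega$ small enough completes the proof.
\end{pf}

On $\Omega$ we use the adapted coordinates
\[
s=q_j,\qquad p_k=q_k\ \ (k<j),\qquad p_k=e^{-\mu_ks}u_k\ \ (k>j).
\]
Then $\partial/\partial p_k=e^{\mu_ks}\partial/\partial u_k$ for $k>j$. Hence $M$, $g$, $S$ and the coefficients of $h$ lie in $\cR$ along the integral curves. The inertia tensor $\Theta$ of link $j$ can be varied without changing $v$ or $q_*^+$. Each of the following conditions holds on a dense open subset of $\Omega$.

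(a) \emph{The ruling is simple.} By (\ref{cyclic}), the matrix with entries $v^T(\partial_iM)e_k$, for $i\ge2$ and $k\ne j$, is block triangular. Its diagonal blocks are $S^+$ and the scalars $v^T(\partial_{k+1}M)e_k$ for $k<j$. Varying $\Theta$ adds $(\ax_k\times\ax_{k+1})^T\Theta\ax_j$ to these scalars, so they are generically nonzero.

(b) \emph{$v(M_{11})\ne0$ at $q$.} For $j\ge2$, varying $\Theta$ adds $2\ax_1^T\Theta(\ax_1\times\ax_j)$ to this quantity. For $j=1$, its identical vanishing would make $M_{11}$ constant near the attracting point $q_*^+$, contrary to nondegeneracy.

(c) \emph{$M_{jj}(q_*^+)\ne0$.} Varying $\Theta$ adds $\ax_j^T\Theta\ax_j$.

(d) \emph{$\ax_1\cdot\ax_j\ne0$}, unless $j=2$ and the first two axes are orthogonal.

By (\ref{h}) and (R1), the constant term of $h$ at $\dot p=0$ is $-\lambda_1^2$ times the mean of $M_{1j}$ over the steady rotation. Now $M_{1j}$ is the angular momentum about axis $1$ of links $j,\dots,n$ turning about axis $j$ at unit speed. Their linear momentum has mean zero. Their angular momentum about a point of axis $j$ has mean $M_{jj}\ax_j$. The constant term is therefore
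\begin{equation}
-\lambda_1^2\,(\ax_1\cdot\ax_j)\,M_{jj}(q_*^+).\label{mean}
\end{equation}

The $p$-components of $e_1$ are constant along an integral curve. They equal $-\mu_kp_k$ if $j=1$, and form the first unit vector if $j\ge2$. In this direction (\ref{e1}) gives $h_1=\lambda_1M_{11}'$, which has constant term zero. Thus (a)--(d) imply all hypotheses of Lemma~\ref{drift}, apart from the exception in (d).

\subsection{Orthogonal First and Second Axes}

Most manipulators have $\ax_1\perp\ax_2$. For $j=2$ the term (\ref{mean}) then vanishes, and the critical values must be found directly.

\begin{lemma}\label{orthogonal}
If $j=2$ and $\ax_1\perp\ax_2$, then rigid triples are dense in $\Omega\times\R^n$.
\end{lemma}

\begin{pf}
Let $m(s)$ and $\tilde m(s)$ be the values of $M_{11}$ and $M_{12}$ on the steady rotation. As trigonometric polynomials in $q_2$, the entry $M_{11}$ has degree at most two, while $g_1$ and all $M_{1k}$ with $k\ge2$ have degree at most one. By (\ref{mean}), $\tilde m$ is a pure first harmonic.

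All coefficients of $h$ now have constant term zero, so $f$ and $\ell$ lie in $\cR$. As $\mathrm{Re}\,s\to\infty$,
\begin{align*}
f&=f_0+o(1),& f_0&=\lambda_1\dot p_1m+\nu-Z,\\
d&=d_0+o(1),& d_0&=\mathrm{const}-\lambda_1\beta_1m .
\end{align*}
Here $Z$ is a constant, and $\nu$ is the first harmonic with $\nu'=-\lambda_1^2\tilde m-g_1'$ on the steady rotation. The first row of $S$ is $(S_{21},0,\dots,0)$, where $S_{21}=\tilde m'+o(1)$. The complementary diagonal block is invertible on all of $\Pi$.

\emph{Generic choices.} In a suitable frame of link $2$ we have $\ax_2=(0,0,1)$ and $\ax_1=(\cos s,-\sin s,0)$. Varying the inertia tensor of this link therefore changes $\tilde m$ and the second harmonic of $m$ freely and independently. We may assume that $\tilde m$, $\nu$ and this second harmonic are nonzero, and that $m'$ and $\nu'$ have no common zero.

With $x=e^{\ii s}$, consider the map $\gamma=(1:m:\nu)$ from the Riemann sphere to the projective plane. It has degree four and is an immersion, also at $x=0,\infty$. It is therefore birational onto a quartic.

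Call a tangent line of $\gamma$ \emph{special} in any of these cases:
\begin{itemize}
\item it passes through $V=(0:0:1)$;
\item it touches at $x=0$, at $x=\infty$ or at a zero of $\tilde m'$;
\item it is a flex tangent, or touches at two parameter values.
\end{itemize}
There are finitely many special lines.

The equation $f_0=0$ defines a line $L$ that does not contain $V$. For fixed $p,\dot p$, the constant $Z$ is a nonconstant analytic function of $s_0$. So a dense set of choices of $(s_0,\dot p)$ has $h\ne0$, $v$ simple, and $L$ in general position. By this we mean that $L$ is transversal to the quartic, avoids its singular points, and avoids every point where a special line meets the quartic or another special line. In particular $f_0$ has four simple zeros modulo $2\pi$, and $\tilde m'\ne0$ at each.

Fix such a choice, a vector $\beta$ with $d(s_0)\ne0$, and a solution of (\ref{tests}).

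\emph{Case 1: $d_0\ne0$.} The line $d_0=0$ passes through $V$ and meets $L$ in a point $O$. The function $\varphi=f_0/d_0$ is the projection of the quartic from $O$.

If $O$ is not on the quartic, then $\varphi$ has degree four and six critical points, counted with multiplicity. At most one special line passes through $O$, and it accounts for at most three of them. If $O$ is on the quartic, then $\varphi$ has degree three and four critical points. No special line then passes through $O$, and the parameter of $O$ is not critical.

In either case there are at least three critical points with nonspecial tangents. They lie in $\C^*$, satisfy $d_0\tilde m'\ne0$, and have different values. Near them $\eps(s+2\pi l)\to\varphi(s)$ uniformly as $l\to\infty$. By Hurwitz's theorem, $\eps$ has three different critical values at points where $d\det S\ne0$. Lemma~\ref{critical} applies.

\emph{Case 2: $d_0=0$.} Then $\beta_1=0$, so only the entries $M_{1k}$ with $k\ge2$ enter $d$. By (R2),
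\[
d=e^{\rho s}(\hat d+o(1)),\qquad\rho<0,
\]
where $\hat d\ne0$ has degree at most one. Put $\varphi=f_0/\hat d$. Away from the zeros of $\hat d$,
\begin{equation}
e^{2\pi l\rho}\,\eps(s+2\pi l)\to e^{-\rho s}\varphi(s)\label{limit}
\end{equation}
locally uniformly. Since $\hat d$ has at most two zeros modulo $2\pi$, some zero $s_1$ of $f_0$ has $\hat d(s_1)\ne0$.

With $\psi=S_{21}/\eps'$, the first row of (\ref{tests}) is
\begin{equation}
\frac{\psi'}{\psi\,\eps'}\,P_1+\frac{\mathrm dP_1}{\mathrm d\eps}+\tilde P_1=0 .\label{row}
\end{equation}
Let $c\in\C$. By (\ref{limit}) there are points $s_1+2\pi l+o(1)$ at which $\eps=c$. At these points $\eps'\to\infty$, while $\psi'/\psi=S_{21}'/S_{21}-\eps''/\eps'$ stays bounded. So the polynomial $\mathrm dP_1/\mathrm d\eps+\tilde P_1$ vanishes at every $c$. Also $\psi\to0$ at these points, so $\psi$ is not constant. Now (\ref{row}) gives $P_1=\tilde P_1=0$. Condition 2) of Lemma~\ref{critical} thus holds everywhere on $\Pi$, for the subspace of vectors with first component zero.

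It remains to find critical values. The function $G=\varphi'/\varphi-\rho$ is rational in $x$ and has a pole. Its values at $x=0,\infty$ lie in $\ii\mathbb Z-\rho$, so they are nonzero. Hence $G$ has a zero $s_2$, and $\varphi(s_2)\ne0,\infty$. If $\hat d(s_2)\ne0$, then (\ref{limit}) gives critical points of $\eps$ near $s_2+2\pi l$ with $d\ne0$ and with values tending to infinity.

Otherwise $s_2$ is a simple zero of both $f_0$ and $\hat d$. Take a disc of small fixed radius about $s_2+2\pi l$, with $l$ large. In it $f$ and $d$ have single simple zeros $a$ and $b$, and
\[
\eps=\varphi_l(s)\,\frac{s-a}{s-b}.
\]
Here $\varphi_l$ is holomorphic, $|\varphi_l|\to\infty$, and $\varphi_l'/\varphi_l\to G$, uniformly on the disc. By the argument principle $\eps'/\eps$ has a zero in the disc. If $a\ne b$, then at this zero
\[
\frac{s-a}{s-b}=1+(s-a)\frac{\varphi_l'}{\varphi_l},
\]
which has modulus at least $1/2$. If $a=b$, then $\eps=\varphi_l$. Either way we obtain finite critical values tending to infinity, at points where $d$ has at most a simple zero. Lemma~\ref{critical} applies again.
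\end{pf}

\subsection{Proof of Theorem~\ref{main}}

Fix $j$. The triples with $v$ simple and $h\ne0$ form a Zariski open subset of $Z_j^\circ\times\C^n$. We first check that the rigid ones form a constructible set.

At a triple with configuration $q^0$, take $s=q_j-q_j^0$. Let $p$ be the other joint angles on the section $s=0$, and take $\Phi=0$ on this section. By implicit differentiation, the Taylor coefficients of $v$, of its flow, of $S$ and of $H$ are regular functions on the open subset. Those of $T(\eps)$ are regular there and polynomial in $\beta$. Thus (\ref{test}) defines a Zariski closed set of triples together with vectors $\beta,\kappa_0,\dots,\kappa_3$. The conditions $d\ne0$ and nontriviality are Zariski open. By Chevalley's theorem, the projection of a constructible set is constructible, which proves the claim.

The rigid set is also Zariski dense. Outside the exception in (d), Lemma~\ref{drift} gives an open set of rigid complex velocities for each $(I,q)$ in a dense subset of $\Omega$. In the exceptional case Lemma~\ref{orthogonal} applies. Since $S^+$ is invertible, $(I,q)$ are local holomorphic coordinates on $Z_j^\circ$ near $\Omega$. So a regular function that vanishes on the rigid set vanishes on an open subset of $Z_j^\circ\times\C^n$. By Lemma~\ref{irreducible} it vanishes identically.

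A dense constructible set contains a dense Zariski open set. Using Lemma~\ref{irreducible} again, the nonrigid points of $Z_j\times\C^n$ lie in a set of dimension less than $12n$. Project these sets, for $j=1,\dots,n$, to the $12n$-dimensional space of $(I,q,\dot q)$. The images lie in the zero set of a nonzero polynomial $\Delta$ in $I$, $e^{\pm\ii q_k}$ and $\dot q$.

Choose a coefficient of $\Delta$ that is a nonzero polynomial in $I$. If it does not vanish at $I$, then $\Delta\ne0$ on a dense set of real $(q,\dot q)$. At these points every ruling is rigid, and Theorem~\ref{criterion} applies.\hfill$\blacksquare$

\section{Results and Discussion}\label{sec_results}

\subsection{Example: The Planar Two-Link Arm}

\begin{pf}[Proof of Theorem~\ref{planar}]
After a shift of $q_2$,
\[
M=\begin{pmatrix}\alpha_1+2\gamma\cos q_2&\alpha_2+\gamma\cos q_2\\ \alpha_2+\gamma\cos q_2&\alpha_2\end{pmatrix},
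\]
with $\alpha_1>\alpha_2>0$. Here $\gamma=0$ exactly when the center of mass of link $2$ lies on its axis.

Let $\gamma\ne0$ and $\sin q_2\ne0$. Then $E_2=-\gamma v_1(v_1+v_2)\sin q_2$. The rulings are $e_2$ and $e_1-e_2$, and both are simple. Their integral curves are straight lines, along which all coefficients are trigonometric polynomials in $s$.

The mean of $\varpi(v)$ is $\alpha_2$ for the first ruling and $\alpha_1-\alpha_2$ for the second. In both cases $v(M_{11})=\mp2\gamma\sin q_2\ne0$. By (\ref{h}) and (\ref{e1}), Lemma~\ref{drift} applies. Rigidity is a constructible condition on $\dot q$, as in the proof of Theorem~\ref{main}. So it holds for both rulings on a dense set of real $\dot q$. Theorem~\ref{criterion} shows that the arm is not parameterizable.

Let $\gamma=0$. Then $M$ is constant and $g=(g_1(q_1),0)$. For $y=z-\Lambda Mq$, equation (\ref{first}) becomes
\[
\dot y+\Lambda y=-\Lambda^2Mq-g(q).
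\]
The Jacobian determinant of the right side is
\[
\lambda_2^2\alpha_2\big(\lambda_1^2(\alpha_1-\alpha_2)+\partial_1g_1\big).
\]
It is not identically zero, since $\partial_1g_1$ has mean zero. Wherever it is nonzero, $q$ is a function of $(y,\dot y)$. Then $z$, $\theta$ and $\tau$ follow by differentiation, so $y$ is a flat output.
\end{pf}

\subsection{Example: An Arm with a Single Damper}

The obstruction comes from the interaction of several dampers. A single one can be absorbed by changing the output.

\begin{proposition}
Consider any serial revolute chain with $R_i>0$ and $R_k=0$ for all $k\ne i$. It is flat near every rest state at which $\lambda_i^2M_{in}+\partial_ng_i\ne0$.
\end{proposition}

\begin{pf}
Use the ruling $e_n$, with $s=q_n$ and $p=(q_1,\dots,q_{n-1})$. Integrating in the $i$th equation as before gives a variable $w_i=z_i-\Phi_i$ with
\[
\dot w_i+\lambda_iw_i=U_i(p,s,\dot p)-N_i(p,s)\ddot p .
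\]
At rest, the derivative of the right side in $s$ is $-\lambda_i^2M_{in}-\partial_ng_i$. So $s$ is a function of $(p,w_i)$ and their derivatives. Then $\theta_i$ follows from $z_i$, and $\theta_k=q_k+Q_k/K_k$ for $k\ne i$. Finally $\tau$ follows from (\ref{motor}). Thus $(p,w_i)$ is a flat output.
\end{pf}

\subsection{Discussion on Higher-Order Inverse Dynamics}

All consecutive axes of the Franka Emika Panda, the example in \cite{KumarMueller}, are orthogonal. Theorem~\ref{main} therefore applies to this geometry for almost all inertial parameters. We have not computed the exceptional polynomial, so the theorem does not certify one given set of identified parameters. For a given robot, the hypothesis of Theorem~\ref{criterion} is an algebraic condition that involves no unknown order.

Derivatives of high order remain useful as approximations. Let $Q,\dots,Q^{(r)}$ be bounded on the time axis, and let $\theta-q$ be the bounded solution of (\ref{link}). Repeated integration by parts gives the elementary estimate
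\[
\Big|\theta_i-q_i-\sum_{k=0}^{r-1}\frac{Q_i^{(k)}}{K_i(-\lambda_i)^{k}}\Big|\le\frac{\sup|Q_i^{(r)}|}{K_i\lambda_i^{\,r}} .
\]
The terms of this sum are what the algorithms of \cite{KumarMueller} compute. For the robots of Theorem~\ref{main}, no choice of output turns the expansion into an exact finite formula. The internal dynamics left by the controllers of \cite{DeLucaFarina} cannot be removed by any regular dynamic feedback that aims at full state linearization.

\section{Conclusion}\label{sec_conclusion}

This paper has shown that linear damping in all joints destroys flatness, for every output and every order, in the reduced model of serial revolute robots with at least two joints, nonparallel consecutive axes and generic inertial parameters. It has also classified the planar two-link arms with both joints damped. The underlying test shows that any parameterization of such a robot would reduce its motions to those of a system with a single input.

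Three cases are not settled here. They are chains with $n\ge3$ that have parallel consecutive axes, chains with more than one but fewer than $n$ dampers, and the model with inertial couplings between motors and links. Theorem~\ref{criterion} makes no assumption on the axes, so it offers a route to the first of these.

\end{document}
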